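# Covariance Steering of an Interconnected $n+m$ Hyperbolic PDE–SDE System at the Fastest Transport Velocity: A Galois Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the terminal covariance of a controllable linear Stochastic Differential Equation (SDE) with additive noise, actuated through $n+m$ coupled transport equations with distinct constant velocities. For general couplings, the known variance bound is tied to a design that delays every channel by the slowest transport time. We ask for which in-domain couplings every output of the SDE can instead be influenced after the fastest transport time, whatever SDE and boundary reflections are attached. For couplings that are constant near the SDE, we give a necessary and sufficient condition involving only the dispersion relation. If $m\le3$ or $n=1$, it can be read off the Galois group of that relation. When it holds, the fastest input alone reaches every covariance strictly above the bound imposed by causality. It holds for generic constant couplings on a given graph exactly when the $m$ actuated states lie in one strongly connected component. For couplings that are constant on the whole domain, we also find the delay of every output by a finite test and estimate the control energy needed to approach the bound.

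## 1. Introduction

Heat exchangers, channels and transmission lines are modeled by hyperbolic Partial Differential Equations (PDEs) with several transport velocities [4]. When such a system actuates an SDE, the most recent noise cannot be compensated in time. Without delay, a controllable SDE can be steered to any positive definite covariance [5]. With one input delay [2], or one pair of transport equations [3], a lower bound appears.

Velho, Auriol, Boussaada and Bonalli [1] treat $m$ actuated equations with velocities $\mu_1<\dots<\mu_m$. Except when their backstepping target system is uncoupled, they delay all channels by $1/\mu_1$. They point out that the resulting bound depends on this strategy. Causality only imposes the delay $1/\mu_m$, and the in-domain couplings transfer signals from fast channels to slow ones. This suggests a question about the PDE alone: *for which couplings is $1/\mu_m$ the only relevant delay, for every controllable SDE attached to the PDE?* We call such couplings *fast*. An uncoupled PDE is never fast, since the SDE may be driven by the slowest channel only.

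The closest deterministic results concern the minimal time to control the whole PDE state [6, 7, 8], which is never below $1/\mu_1$. For constant coefficients and a single negative or positive velocity, Hu and Olive [9] show that this time takes finitely many values, selected by orthogonality conditions. Theorem 3.3 below has a similar form, for a different quantity. Gramian criteria for a given finite-dimensional system with delayed inputs are classical [10, 11]. These works do not consider a property of the PDE that holds for all attached systems at once.

We obtain three results.

- For couplings that are constant near $x=0$, we characterize the fast ones through the dispersion relation (Theorem 4.2). We deduce necessary and sufficient conditions on its Galois group when $m\le3$ or $n=1$, and separate necessary and sufficient ones otherwise (Theorem 4.3).
- We determine the coupling graphs on which generic constant couplings are fast. On these graphs, generic continuous couplings are fast too (Theorem 4.4).
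- For constant couplings, a finite test gives the delay of each output, and hence its minimal terminal variance (Theorem 3.3 and Lemma 4.1). In the fast case, approaching the bound costs polynomial energy (Theorem 5.1).

The mechanism is that the SDE has a rational transfer function, whereas the wave numbers of the PDE are algebraic functions of frequency. An output that ignores the fastest wave satisfies an algebraic identity, and therefore all conjugate identities. The idea resembles the fact that a graph with irreducible characteristic polynomial is controllable from every vertex [12]. Theorem 4.4 is in the spirit of structural controllability [13]. Monodromy and reducibility of matrix pencils are studied for their own sake in [14, 15].

Section 2 states the problem and Section 3 computes the delays. Section 4 contains the main results. Section 5 treats the control energy and Section 6 gives examples. The longer proofs are in the Appendix.

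## 2. Problem Formulation

### 2.1. Notations

Let $n\ge1$, $m\ge2$ and $d=n+m$. Let $W$ be a finite-dimensional Wiener process with respect to a filtration $\mathcal F$. Controls are square-integrable, progressively measurable processes. We write $e_a$ for the canonical basis vectors, $\mathbf 1=(1,\dots,1)^T$, and $\hat f$ for the Laplace transform of $f$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

We denote by $\mathbb K$ the field of real Laurent series $\sum_{k\ge k_0}a_ks^{-k}$ that converge for large $|s|$. It contains the field $\mathbb R(s)$ of rational functions.

### 2.2. Equations

The system of [1] is
$$
\begin{cases}
dX(t)=(AX(t)+Bv(t,0))\,dt+\sigma(t)\,dW_t,\\
u_t+\Lambda^+u_x=\Sigma^{++}(x)u+\Sigma^{+-}(x)v,\\
v_t-\Lambda^-v_x=\Sigma^{-+}(x)u+\Sigma^{--}(x)v,\\
u(t,0)=Qv(t,0)+MX(t),\qquad v(t,1)=Ru(t,1)+V(t),
\end{cases}\tag{1}
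$$
with $x\in[0,1]$, $X\in\mathbb R^N$, $u\in\mathbb R^n$ and $v,V\in\mathbb R^m$. The matrices $\Lambda^+$ and $\Lambda^-$ are diagonal, with entries $0<\lambda_1<\dots<\lambda_n$ and $0<\mu_1<\dots<\mu_m$. The couplings are continuous, $\sigma$ is deterministic and bounded, and the initial data are deterministic and square-integrable.

Set $h_j=1/\mu_j$ and $H=\operatorname{diag}(h_j)$, and fix $T>h_1$. Define
$$
w=\begin{pmatrix}v\\u\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\Sigma^{--}&\Sigma^{-+}\\ \Sigma^{+-}&\Sigma^{++}\end{pmatrix},\qquad
\Theta=\operatorname{diag}(\theta_1,\dots,\theta_d)=\begin{pmatrix}H&0\\0&-(\Lambda^+)^{-1}\end{pmatrix}.
$$
The PDE reads $w_x=\Theta(w_t-\Sigma w)$, and the actuated states have indices in $\mathcal V=\{1,\dots,m\}$. We allow $\Sigma$ to have a nonzero diagonal, because removing it by a change of variables would make constant couplings depend on $x$.

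A *plant* is a tuple $(A,B,M,Q,R)$, with any $N\ge1$, such that $(A,B)$ is controllable.

**Lemma 2.1.** *The solution of (1) satisfies*
$$
X(T)=\bar X(T)+\int_0^T\Phi(T-t)V(t)\,dt+\int_0^Tg(T-t)\sigma(t)\,dW_t,\tag{2}
$$
*where $\bar X$, $\Phi$ and $g$ are deterministic, $g$ is continuous, and $e^{-\omega t}\Phi\in L^2(0,\infty)$ for large $\omega$. The kernel $\Phi\in L^2_{\rm loc}$ depends continuously on the plant and on $\Sigma\in C^0$. If $M=0$, then $g(t)=e^{At}$.*

*Proof.* This is standard; see Appendix 8.1. ∎

### 2.3. Objective

**Definition 2.2.** The *dead time* of $c\in\mathbb R^N\setminus\{0\}$ is
$$
\tau(c)=\sup\{r\ge0:\ c^T\Phi=0\text{ a.e. on }(0,r)\}.
$$
The coupling $\Sigma$ is *fast* if $\tau(c)=h_m$ for every plant and every $c\neq0$.

Thus $\tau(c)$ is the time that the control needs to affect the output $c^TX$. Lemma 4.1 shows that it determines the minimal variance of this output. Our goals are to compute $\tau$, to identify the fast couplings, and to estimate the control effort near the bound.

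## 3. Dead Times within the PDE

### 3.1. General couplings

**Lemma 3.1.** *For every plant, every continuous coupling and every $c\ne0$, we have $h_m\le\tau(c)\le h_1$.*

*Proof.* The dead time is the exponential decay rate of $c^T\hat\Phi(s)$ as $s\to+\infty$. This rate is estimated in Appendix 8.2. ∎

### 3.2. The dispersion relation

**Assumption 3.2.** There is $\delta\in(0,1]$ such that $\Sigma$ is constant on $[0,\delta]$.

The number $\delta$ may be arbitrarily small, and $\Sigma$ is any continuous function beyond it. Define
$$
K(s)=\Theta(sI-\Sigma(0)),\qquad P(s,y)=\det(yI-K(s)).
$$
The equation $P=0$ is the *dispersion relation*. The matrix $K/s$ is an analytic perturbation of $\Theta$, whose eigenvalues are simple. Hence [17, Chapter II] the eigenvalues $\kappa_a$ of $K$, and its left eigenvectors $\ell_a$ normalized by $\ell_a\mathbf 1=1$, have entries in $\mathbb K$ and satisfy
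$$
\kappa_a=\theta_as+O(1),\qquad \ell_a=e_a^T+O(1/s).\tag{3}
$$
Let $L$ be the $m\times d$ matrix with rows $\ell_1,\dots,\ell_m$. Given a plant, set
$$
E=\begin{pmatrix}I\\ Q+M(sI-A)^{-1}B\end{pmatrix},\qquad F=(sI-A)^{-1}B\,(LE)^{-1}.\tag{4}
$$
Since $LE=I+O(1/s)$, the columns of $F$ have expansions $F_j=\sum_{k\ge1}F_{j,k}s^{-k}$ with $F_{j,k}\in\mathbb R^N$.

**Theorem 3.3.** *Let Assumption 3.2 hold, and let $c\ne0$.*

1. *We have $\tau(c)=h_m$ if and only if $c^TF_m\neq0$ in $\mathbb K$. In that case, the support of $c^T\Phi e_m$ also starts at $h_m$.*
2. *If $\Sigma$ is constant on $[0,1]$, then $\tau(c)=\min\{h_j:\ c^TF_j\ne0\}$.*
3. *We have $c^TF_j=0$ if and only if $c^TF_{j,k}=0$ for all $k\le d^{m-1}\big(N+(m-1)(d-1)\big)$.*

*Proof.* See Appendix 8.3. ∎

When $\Sigma=0$, we have $F_{j,k}=A^{k-1}Be_j$, and we recover the Kalman subspaces used in [1, Section 4].

## 4. Covariance Steering of the SDE

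### 4.1. Minimal variance computation

Define
$$
\Gamma(r)=\int_0^rg(t)\sigma(T-t)\sigma(T-t)^Tg(t)^Tdt,\qquad \mathcal W(r)=\int_0^r\Phi(t)\Phi(t)^Tdt .
$$
The next lemma is the argument of [2, Section III], written for the representation (2).

**Lemma 4.1.**

1. *For $c\neq0$, the infimum of $\operatorname{Var}(c^TX(T))$ over all controls is $c^T\Gamma(\tau(c))c$.*
2. *Every control gives $\operatorname{Cov}X(T)\succeq\Gamma(h_m)$. If $\tau\equiv h_m$, then $X(T)$ can be given any mean and any covariance $S\succ\Gamma(h_m)$.*

*Proof.* The control term of $c^TX(T)$ in (2) is $\mathcal F_{T-\tau(c)}$-measurable. It is therefore independent of the later noise, which gives both lower bounds.

If $\tau\equiv h_m$, then $\mathcal W(r)$ is invertible for $r>h_m$. For $r\in(h_m,T)$, set
$$
V^r(t)=-\Phi(T-t)^T\int_0^{\min(t,T-r)}\mathcal W(T-t')^{-1}g(T-t')\sigma(t')\,dW_{t'}.\tag{5}
$$
By the stochastic Fubini theorem, this control cancels the noise received on $[0,T-r]$, so $\operatorname{Cov}X(T)=\Gamma(r)$. Choose $r$ with $\Gamma(r)\preceq S$. Let $\xi$ be $\mathcal F_{T-r}$-measurable, with covariance $S-\Gamma(r)$ and a suitable mean. Adding $\Phi(T-t)^T\mathcal W(r)^{-1}\xi$ to the control on $[T-r,T]$ adds $\xi$ to $X(T)$. This proves item 2.

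For item 1, use (5) with $c^T\Phi$ and $c^Tg$ in place of $\Phi$ and $g$, and let $r\downarrow\tau(c)$. ∎

Since $\sigma\,dW=dX-(AX+Bv(t,0))dt$, the control (5) is a causal linear function of $X$ and $v(\cdot,0)$. When $M=0$, the uniform-delay design of [1] has the bound $\Gamma(h_1)$. For a fast coupling, the optimal bound is $\Gamma(h_m)$.

### 4.2. Characterization of fast couplings

**Theorem 4.2.** *Under Assumption 3.2, the coupling is fast if and only if the following condition holds.*

> $(\star)$ *For every row vector of polynomials $f\in\mathbb R(s)[y]^{m-1}$, if $f(\kappa_1),\dots,f(\kappa_m)$ span $\mathbb K^{m-1}$, then so do $f(\kappa_1),\dots,f(\kappa_{m-1})$.*

*In particular, being fast depends only on $P$. If $(\star)$ holds, then for every plant, any mean and any covariance $S\succ\Gamma(h_m)$ can be reached with $V_1=\dots=V_{m-1}=0$.*

*Proof.* An output that ignores the fastest wave yields a vector $f$ violating $(\star)$. Conversely, every such $f$ can be realized by a plant. The details are in Appendix 8.4. ∎

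Let $G$ be the Galois group of $\mathbb R(s)(\kappa_1,\dots,\kappa_d)$ over $\mathbb R(s)$. It permutes the indices through $\gamma(\kappa_a)=\kappa_{\gamma a}$. Let $\mathcal O$ be the orbit of $m$. It indexes the roots of the irreducible factor of $P$ that contains the fastest actuated wave. A *block* is a nonempty subset $\mathcal B\subset\mathcal O$ such that every $\gamma\mathcal B$ is equal to $\mathcal B$ or disjoint from it.

**Theorem 4.3 (Galois criterion).** *Let Assumption 3.2 hold. If $\mathcal V\not\subset\mathcal O$, the coupling is not fast. If $\mathcal V\subset\mathcal O$, the following hold.*

1. *If the sets $\mathcal V\setminus\{j\}$, $j\in\mathcal V$, lie in one $G$-orbit, the coupling is fast. This is the case if $m=2$ or $\mathcal O=\mathcal V$.*
2. *If $m=3$, the coupling is fast if and only if every block containing $1$ and $2$ contains $3$.*
3. *If $\mathcal O=\mathcal V\cup\{a\}$ with $a\notin\mathcal V$, the coupling is fast if and only if the only block containing $a$ and $m$ is $\mathcal O$.*

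*Proof.* See Appendix 8.5. ∎

This decides every case with $m\le3$ or $n=1$, and thus every system of at most five equations. It also decides the case where $\Sigma^{+-}(0)$ or $\Sigma^{-+}(0)$ vanishes. Then $K$ is block triangular, and the coupling is fast exactly when
$$
P^-(s,y)=\det\big(yI-H(sI-\Sigma^{--}(0))\big)
$$
is irreducible over $\mathbb R(s)$.

### 4.3. Generic couplings

Fix the velocities and a directed graph $\mathcal D$ on $\{1,\dots,d\}$. Let $\mathcal S_{\mathcal D}$ be the space of real matrices with $\Sigma_{ab}=0$ whenever $a\ne b$ and $b\to a$ is not an edge. The diagonal is unrestricted.

**Theorem 4.4.**

1. *If $\mathcal V$ is not contained in one strongly connected component of $\mathcal D$, no constant coupling in $\mathcal S_{\mathcal D}$ is fast.*
2. *Otherwise, all constant couplings outside a proper algebraic subset of $\mathcal S_{\mathcal D}$ are fast. Moreover, the fast couplings form a dense $G_\delta$ subset of $C^0([0,1];\mathcal S_{\mathcal D})$.*

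*Proof.* For generic weights, each edge of the component contributes a transposition to $G$. See Appendix 8.6. ∎

The exceptional sets in item 2 do not depend on the plant or on its dimension.

## 5. Optimal Control Effort

Let $J(\varepsilon)$ be the infimum of $\mathbb E\int_0^T|V|^2dt$ over the controls such that
$$
\operatorname{tr}\operatorname{Cov}X(T)\le\operatorname{tr}\Gamma(h_m)+\varepsilon .
$$

**Theorem 5.1.** *Let $\Sigma$ be constant on $[0,1]$ and fast, and let $N\ge2$. Let $k\ge2$ be the least integer such that $F_{m,1},\dots,F_{m,k}$ span $\mathbb R^N$; it exists by Theorem 3.3. Then $J(\varepsilon)\lesssim\varepsilon^{2-2k}$ as $\varepsilon\to0$.*

*If moreover $\sigma$ is constant and $c^Tg(h_m)\sigma\ne0$ for some $c$ orthogonal to $F_{m,1},\dots,F_{m,k-1}$, then $J(\varepsilon)\asymp\varepsilon^{2-2k}$.*

*Proof.* We use a small-time Gramian estimate of the type due to Seidman [16]. See Appendix 8.7. ∎

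## 6. Examples

**Two streams.** Let $m=2$ and $\Sigma^{-+}=0$, under Assumption 3.2. The discriminant of $P^-$ is the square of a nonconstant affine function of $s$, plus $4h_1h_2\Sigma_{12}(0)\Sigma_{21}(0)$. The coupling is therefore fast exactly when $\Sigma_{12}(0)\Sigma_{21}(0)\ne0$.

Take $A=0$, $B=I$, $M=0$ and $\sigma=(1,1)^T$. Without coupling, the minimal variance of $X_1(T)$ is $1/\mu_1$. A two-way exchange next to the SDE, however weak and thin, lowers it to $1/\mu_2$. If the exchange is constant on $[0,1]$, then $F_{2,1}=e_2$ and $e_1^TF_{2,2}=h_1\Sigma_{12}/(h_1-h_2)\neq0$. Hence $J(\varepsilon)\asymp\varepsilon^{-2}$.

**Strong connectivity is not sufficient for all weights.** Let $H=\operatorname{diag}(3,2,1)$, $\Sigma^{-+}=0$ and
$$
-H\Sigma^{--}=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}.
$$
Then $P^-=(y-2s)\big((y-2s)^2-s^2-2\big)$, so the coupling is not fast. Explicitly, the left eigenvector for $2s$ has $v$-components proportional to $(1,-s,-1)$ and no $u$-component. For the plant $\dot X_1=X_2-v_2(t,0)$, $\dot X_2=v_1(t,0)-v_3(t,0)$, this gives $\tau(e_1)=2$.

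**Irreducibility is not sufficient.** Let $n=1$, $m=3$ and $\Theta=\operatorname{diag}(4,2,1,-1)$, with
$$
K=\begin{pmatrix}2s&1\\1&-s\end{pmatrix}\otimes I_2+I_2\otimes\begin{pmatrix}2s&1\\1&0\end{pmatrix}.
$$
The roots are $\frac32s\pm\frac12\sqrt{9s^2+4}\pm\sqrt{s^2+1}$. Thus $G$ is the transitive Klein four-group and $P$ is irreducible. However, $\{1,2\}$ is a block, so the coupling is not fast.

## 7. Conclusion

For couplings that are constant near the SDE, the dispersion relation decides whether every output of every plant responds after the fastest transport time. This is the generic situation when the actuated states are strongly connected, and the optimal covariance bound is then $\Gamma(1/\mu_m)$.

These results concern one terminal time, and do not assert that the bound can be maintained over an interval. For $m\ge4$ and $|\mathcal O|\ge m+2$, condition $(\star)$ remains exact, but we do not know whether it depends only on $G$.

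## 8. Appendix

### 8.1. Proof of Lemma 2.1

We work pathwise, replacing $\int_0^t\sigma\,dW$ by a bounded continuous forcing $\xi(t)$. Integration along characteristics turns (1) into an affine fixed-point equation. We use the norm
$$
\|e^{-\omega t}X\|_{L^2(0,\infty)}+\sup_x\|e^{-\omega t}w(\cdot,x)\|_{L^2(0,\infty)}.
$$
Each integral term has norm $O(1/\omega)$, and a full crossing of the domain contributes an exponentially small factor. Every term in the square of the linear part contains an integral or a crossing. The Neumann series therefore converges for large $\omega$, locally uniformly in the coefficients.

Consequently, the transfer function from $V$ to $v(\cdot,0)$ is bounded and holomorphic on a right half-plane, and depends continuously on the coefficients. Multiplying it by $(sI-A)^{-1}B$ and applying the Paley–Wiener theorem gives $\Phi$.

Let $g(t)X_0$ be the free response of $X$ to the initial state $(X_0,0,0)$. Then $g\in H^1_{\rm loc}$ and $g(0)=I$. If $M=0$, then $w$ stays zero and $g(t)=e^{At}$. The function $gX_0$ is also the response to the constant forcing $\xi\equiv X_0$. By time invariance, the response to a general $\xi$ is $\xi+g'*\xi$. Integration by parts gives the last term of (2). ∎

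### 8.2. Proof of Lemma 3.1

We use the following classical fact. *If $e^{-\omega t}f\in L^2(0,\infty)$, then $f=0$ a.e. on $(0,r)$ if and only if $\hat f(s)=O(e^{-rs})$ as $s\to+\infty$.*

The direct implication is the Cauchy–Schwarz inequality. For the converse, $\int_0^re^{s(r-t)}f(t)dt$ is entire of exponential type, and is bounded on $\operatorname{Re}s\le0$ and on the positive axis. By the Phragmén–Lindelöf principle it is bounded, hence constant. It tends to zero as $s\to-\infty$, so it vanishes.

Take zero initial data and no noise. Write $C=-\Theta\Sigma$, with blocks $C_{vv},C_{vu},C_{uv},C_{uu}$. Then $\hat w_x=(s\Theta+C)\hat w$ and $\hat w(0)=E\hat v(0)$. Let $Y(x,s)$ solve
$$
Y_x=-s(\Lambda^+)^{-1}Y-sYH+C_{uv}+C_{uu}Y-YC_{vv}-YC_{vu}Y,
$$
with $Y(0,s)=Q+M(sI-A)^{-1}B$. For some constant $b$, its Frobenius norm satisfies
$$
|Y|_x\le-h_m\operatorname{Re}s\,|Y|+b(1+|Y|)^2 .
$$
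For large $\operatorname{Re}s$, the norm cannot cross the level $|Q|+1$. So $Y$ exists on $[0,1]$, and
$$
|Y(x,s)|\lesssim e^{-h_mx\operatorname{Re}s}+1/\operatorname{Re}s.\tag{6}
$$
The function $\hat u-Y\hat v$ solves a homogeneous linear equation and vanishes at $x=0$, so $\hat u=Y\hat v$. Let $\Psi$ solve $\Psi_x=(sH+C_{vv}+C_{vu}Y)\Psi$ with $\Psi(1,s)=I$. Then
$$
\hat v(x)=\Psi(x,s)\,(I-RY(1,s))^{-1}\hat V.\tag{7}
$$

For large real $s$, Gronwall's inequality gives
$$
e^{-sh_1(1-x)}|z|\lesssim|\Psi(x,s)z|\lesssim e^{-sh_m(1-x)}|z| .
$$
By controllability, $c^T(sI-A)^{-1}B$ is a nonzero rational function. Equation (7) at $x=0$ and the classical fact above now give $h_m\le\tau(c)\le h_1$. ∎

### 8.3. Proof of Theorem 3.3

Let $D=\operatorname{diag}(\kappa_1,\dots,\kappa_m)$. On $[0,\delta]$ we have $(L\hat w)_x=DL\hat w$. Together with (7), this gives
$$
\hat\Phi=F\,e^{-\delta D}\;L\begin{pmatrix}I\\Y(\delta,s)\end{pmatrix}\;\Psi(\delta,s)\;(I-RY(1,s))^{-1}.\tag{8}
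$$
By (3) and (6), both $L\binom{I}{Y(\delta,s)}$ and $(I-RY(1,s))^{-1}$ tend to $I$ as $\operatorname{Re}s\to+\infty$.

**Item 1.** We may decrease $\delta$, so assume $\delta<1$. For large real $s$, the matrix $\tilde\Psi=e^{sh_m(1-x)}\Psi$ is bounded and solves
$$
\tilde\Psi_x=\big(s(H-h_mI)+C_{vv}+C_{vu}Y\big)\tilde\Psi .
$$
By variation of constants, its row $j<m$ equals $e^{-s(h_j-h_m)(1-x)}e_j^T+O(1/s)$. By (6), its last row then solves $z_x=C_{mm}z$, up to a forcing that tends to zero in $L^1(0,1)$. Hence
$$
e^{sh_m(1-\delta)}\Psi(\delta,s)\longrightarrow\exp\Big(-\int_\delta^1C_{mm}\,dx\Big)\,e_me_m^T .
$$
If $c^TF_m\sim bs^{-k}$ with $b\ne0$, then (8) gives
$$
c^T\hat\Phi=s^{-k}e^{-h_ms}\big(b'e_m^T+o(1)\big),\qquad b'\ne0 .
$$
So the supports of $c^T\Phi$ and $c^T\Phi e_m$ start at $h_m$. If $c^TF_m=0$, then (8) gives $\tau(c)\ge\delta h_{m-1}+(1-\delta)h_m>h_m$.

**Item 2.** Take $\delta=1$. Since $D-sH$ is diagonal and bounded, (8) becomes
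$$
\hat\Phi=F\,e^{-sH}\,U,\tag{9}
$$
where $U$ and $U^{-1}$ are bounded and holomorphic on a right half-plane. Each nonzero $c^TF_j$ behaves like a power of $s$. The exponential decay rate of $c^T\hat\Phi$ is therefore the stated minimum.

**Item 3.** Let $\tilde\ell_i$ be the $i$-th row of the adjugate of $\kappa_iI-K$. Its entries are polynomials of degree at most $d-1$ in $(s,\kappa_i)$. By (3), it equals $\ell_i$ times a factor of exact order $s^{d-1}$. Consider the determinant of size $N+m$
$$
\Delta=\det\begin{pmatrix}sI-A&-B\\ c^T&0\\ \tilde\ell_i\binom{0}{M}&\tilde\ell_i\binom{I}{Q}\end{pmatrix}_{i\in\mathcal V\setminus\{j\}} ,
$$
and set $\rho=N+(m-1)(d-1)$. The Schur complement formula and Cramer's rule give $|\Delta|\asymp s^\rho|c^TF_j|$ for large real $s$.

Now $\Delta$ is a polynomial of degree at most $\rho$ in $s$ and $m-1$ of the roots. It thus has $\nu\le d^{m-1}$ conjugates over $\mathbb R(s)$, each of size $O(s^\rho)$. Since $P$ is monic in $y$, the product of these conjugates is integral over $\mathbb R[s]$. It is also rational, so it is a polynomial.

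If $\Delta\neq0$, this polynomial is nonzero. Then $|\Delta|\gtrsim s^{-\rho(\nu-1)}$, that is, $|c^TF_j|\gtrsim s^{-\rho\nu}$. Hence $c^TF_{j,k}\ne0$ for some $k\le\rho\, d^{m-1}$. ∎

### 8.4. Proof of Theorem 4.2

For $\varphi\in\mathbb R(s)[y]$ we have
$$
\ell_a\,\varphi(K)\mathbf 1=\varphi(\kappa_a).\tag{10}
$$
The $\kappa_a$ are distinct, so by the Vandermonde determinant $\mathbf 1,K\mathbf 1,\dots,K^{d-1}\mathbf 1$ is a basis of $\mathbb R(s)^d$. Every rational vector is therefore of the form $\varphi(K)\mathbf 1$.

**Sufficiency.** Suppose the coupling is not fast. By Theorem 3.3, $c^TF_m=0$ for some plant and some $c\ne0$. The row $p=c^T(sI-A)^{-1}B$ is rational and nonzero. Let the columns of $Z\in\mathbb R(s)^{m\times(m-1)}$ be a basis of its kernel.

Write the columns of $EZ$ as $f_i(K)\mathbf 1$, and set $f=(f_1,\dots,f_{m-1})$. By (10), the rows of $LEZ$ are $f(\kappa_1),\dots,f(\kappa_m)$. They span $\mathbb K^{m-1}$ because $LE$ is invertible.

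The nonzero row $c^TF=p(LE)^{-1}$ annihilates $LEZ$, and its last entry is zero. So the first $m-1$ rows are dependent, and $(\star)$ fails.

**Necessity.** Let $f$ violate $(\star)$. By the Vandermonde determinant, there is a monomial $f_m$ such that $(f_i(\kappa_j))_{j,i\le m}$ is invertible. Set
$$
q(y)=\prod_{a>m}(y/s-\theta_a).
$$
By (3), $q(\kappa_a)=O(1/s)$ for $a>m$, while $q(\kappa_j)$ has a nonzero limit for $j\le m$.

Let $\tilde E$ be the rational $d\times m$ matrix with columns $(q^kf_i)(K)\mathbf 1$. The matrix $L\tilde E$ has entries $q(\kappa_j)^kf_i(\kappa_j)$. It is invertible, and its leading minor of size $m-1$ vanishes. Therefore
$$
e_m^T(L\tilde E)^{-1}e_m=0.\tag{11}
$$

For $a>m$, the $j$-th entry of $\ell_a\tilde E(L\tilde E)^{-1}$ is $(q(\kappa_a)/q(\kappa_j))^k$ times an element of $\mathbb K$ that does not depend on $k$. Fix $k$ so large that all these entries are $O(1/s)$. The matrix with rows $\ell_1,\dots,\ell_d$ is $I+O(1/s)$, so
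$$
\tilde E(L\tilde E)^{-1}=\binom I0+O(1/s).
$$
Write $\tilde E=\binom{\tilde E_v}{\tilde E_u}$. It follows that $\tilde E_v$ is invertible and that $\tilde E_u\tilde E_v^{-1}$ is strictly proper. For large $k'$, the row $s^{-k'}e_m^T\tilde E_v^{-1}$ is strictly proper too. Take a minimal real realization
$$
\begin{pmatrix}\tilde E_u\tilde E_v^{-1}\\ s^{-k'}e_m^T\tilde E_v^{-1}\end{pmatrix}=\begin{pmatrix}M\\c^T\end{pmatrix}(sI-A)^{-1}B,
$$
and set $Q=0$, $R=0$. This defines a plant with $c\ne0$ and $E=\tilde E\tilde E_v^{-1}$. Hence $c^TF=s^{-k'}e_m^T(L\tilde E)^{-1}$. By (11) and Theorem 3.3, $\tau(c)>h_m$.

**The last assertion.** If the coupling is fast, Theorem 3.3 shows that the support of $c^T\Phi e_m$ starts at $h_m$ for every $c\neq0$. The proof of Lemma 4.1 then applies with $\Phi e_m$ in place of $\Phi$. ∎

### 8.5. Proof of Theorem 4.3

Write $P=P_1P_2$, where $P_1=\prod_{b\in\mathcal O}(y-\kappa_b)$. Both factors belong to $\mathbb R(s)[y]$. Let $m_1=|\mathcal V\cap\mathcal O|$ and $m_2=m-m_1$. If $m_2\ge1$, take
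$$
f=(P_2,\ yP_2,\ \dots,\ y^{m_1-1}P_2,\ P_1,\ yP_1,\ \dots,\ y^{m_2-2}P_1),
$$
where the second group is empty if $m_2=1$. The matrix with rows $f(\kappa_j)$, $j\in\mathcal V$, consists of two rescaled Vandermonde blocks and has rank $m-1$. Its $m_2$ rows with $j\notin\mathcal O$ lie in a space of dimension $m_2-1$, and they do not include row $m$. So $(\star)$ fails.

From now on, $\mathcal V\subset\mathcal O$.

**Item 1.** If $f(\kappa_1),\dots,f(\kappa_m)$ span, the minor with rows in $\mathcal V\setminus\{j\}$ is nonzero for some $j$. Apply an automorphism that maps this set to $\mathcal V\setminus\{m\}$. The minor with rows in $\mathcal V\setminus\{m\}$ is then nonzero, which is $(\star)$.

**Blocks.** Let $f\in\mathbb R(s)[y]^2$ be nonzero at one root of $P_1$, hence at all of them. On $\mathcal O$, write $b\sim_fb'$ if $f(\kappa_b)$ and $f(\kappa_{b'})$ are proportional. This equivalence relation is $G$-invariant, so its classes are blocks.

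Conversely, let $\mathcal B$ be a block and $b\in\mathcal B$. The setwise stabilizer of $\mathcal B$ contains the stabilizer of $b$. Its fixed field is therefore contained in $\mathbb R(s)(\kappa_b)$, and has a primitive element $\varphi(\kappa_b)$ with $\varphi\in\mathbb R(s)[y]$. Then $\varphi(\kappa_{\gamma b})=\varphi(\kappa_b)$ if and only if $\gamma\mathcal B=\mathcal B$, that is, $\gamma b\in\mathcal B$. So $\mathcal B$ is a class of $\sim_f$ for $f=(1,\varphi)$.

**Item 2.** For $m=3$, a vector $f$ violates $(\star)$ exactly when it is nonzero on the roots of $P_1$, $1\sim_f2$ and $1\not\sim_f3$. The claim follows from the description of blocks.

**Item 3.** The vectors $(\varphi(\kappa_b))_{b\in\mathcal O}$, $\varphi\in\mathbb R(s)[y]$, form an $\mathbb R(s)$-space $\mathcal A$ of dimension $m+1$. Its bases are also $\mathbb K$-bases of $\mathbb K^{\mathcal O}$. The standard bilinear form is nondegenerate on $\mathcal A$, and takes values in $\mathbb R(s)$ there by $G$-invariance.

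Taking orthogonal complements in $\mathcal A$ thus exchanges the column spaces of matrices $(f(\kappa_b))_b$ of rank $m-1$, with $f\in\mathbb R(s)[y]^{m-1}$, and those of matrices $(f^*(\kappa_b))_b$ of rank $2$, with $f^*\in\mathbb R(s)[y]^2$. Complementary maximal minors of two such matrices vanish simultaneously.

Hence the minor of $f$ with rows in $\mathcal V\setminus\{j\}$ vanishes if and only if $a\sim_{f^*}j$. Condition $(\star)$ therefore fails exactly when some class contains $a$ and $m$ and differs from $\mathcal O$. ∎

### 8.6. Proof of Theorem 4.4

After a reordering, $K$ is block triangular, with one diagonal block for each strongly connected component. By (3), the eigenvalues of a diagonal block are the $\kappa_a$ with $a$ in that component. So $G$ preserves each component, and item 1 follows from Theorem 4.3.

Now let $\mathcal C$ be a component containing $\mathcal V$.

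**Step 1: for a fixed permutation group $G'$, the set $Z_{G'}=\{\Sigma\in\mathcal S_{\mathcal D}: G\subset G'\}$ is algebraic.** With indeterminates $y,t_1,\dots,t_d$, consider
$$
\prod_{\pi\in G'}\Big(y-\sum_at_a\kappa_{\pi a}\Big).
$$
By unique factorization, $\gamma\in G$ fixes this polynomial if and only if $\gamma\in G'$. Thus $G\subset G'$ if and only if all its coefficients lie in $\mathbb R(s)$. They are integral over $\mathbb R[s]$, so this means that their Laurent series contain no negative power of $s$.

These are polynomial conditions on $\Sigma$. Indeed, $z=\kappa_a/s$ solves $\det(zI-\Theta+s^{-1}\Theta\Sigma)=0$. Solving order by order in $1/s$ only requires division by the constant $\prod_{b\ne a}(\theta_a-\theta_b)$.

**Step 2: for each edge $b\to a$ in $\mathcal C$ with $a\neq b$, some $\Sigma\in\mathcal S_{\mathcal D}$ has the transposition $(a\,b)$ in its Galois group.** The edge lies on a simple directed cycle $\mathcal Z$. Give the edges of this cycle small weights, and all other edges weight zero. With $l_i(s)=\theta_i(s-\Sigma_{ii})$, we have
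$$
P=\Big(\prod_{i\in\mathcal Z}(y-l_i)-\epsilon\Big)\prod_{i\notin\mathcal Z}(y-l_i),
$$
where $\epsilon$ is the product of the entries of $K$ along the cycle. Choose the diagonal so that $l_a(0)=l_b(0)=0$ and the other $l_i(0)$ are distinct and nonzero.

Fix a small disc around $s=0$. Fix also a path from a large real $s$ to the boundary of the disc, along which the $l_i$ are distinct. For small $\epsilon$, the continuation of $\kappa_i$ along this path stays close to $l_i$.

By Rouché's theorem, the roots with $i\ne a,b$ remain simple and holomorphic on the disc. The other two are the roots of a factor $(y-\beta_\epsilon(s))^2-\Delta_\epsilon(s)$ with holomorphic coefficients. As $\epsilon\to0$, $\Delta_\epsilon$ tends uniformly to $(\theta_a-\theta_b)^2s^2/4$, so it has a zero in the disc.

A multiple zero would give a singular point of the curve $\prod_{i\in\mathcal Z}(y-l_i(s))=\epsilon$. A polynomial on $\mathbb C^2$ has finitely many critical values, so the zero is simple for small real $\epsilon\ne0$. Continuation around it exchanges $\kappa_a$ and $\kappa_b$ and fixes the other roots. Continuation along a loop preserves all algebraic relations over $\mathbb R(s)$, so $(a\,b)\in G$.

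**Step 3: constant couplings.** The transpositions of Step 2 generate the symmetric group of $\mathcal C$. If $G'$ does not contain this group, it misses one of them, so $Z_{G'}$ is a proper algebraic subset. Outside the finite union of these subsets, $G$ contains all permutations of $\mathcal C$. Item 1 of Theorem 4.3 then applies.

**Step 4: continuous couplings.** Every element of $C^0([0,1];\mathcal S_{\mathcal D})$ is a uniform limit of couplings that are constant near $0$, with a value outside this union. These couplings are fast by Theorem 4.3, which proves density.

For integers $N,k\ge1$, consider the pairs formed by a unit vector $c$ and a plant of dimension $N$ whose matrices have norm at most $k$ and whose Kalman matrix has $N$-th singular value at least $1/k$. These pairs form a compact set. By Lemma 2.1, the couplings for which one of these pairs has $c^T\Phi=0$ on $(0,h_m+1/k)$ form a closed set. The union of these closed sets over $N$ and $k$ is exactly the set of couplings that are not fast. ∎

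### 8.7. Proof of Theorem 5.1

The series $F_m$ is the Laplace transform of the entire function
$$
\phi(t)=\sum_{l\ge1}F_{m,l}\,\frac{t^{l-1}}{(l-1)!}.
$$
In (9), $U$ and $U^{-1}$ define causal operators that are bounded on $L^2(0,r)$, uniformly for $r\le T$. Therefore, uniformly in $c$ and in $0<\eta\le h_{m-1}-h_m$,
$$
c^T\mathcal W(h_m+\eta)\,c\asymp\int_0^\eta|c^T\phi(t)|^2dt.\tag{12}
$$

**Upper bound.** By scaling and equivalence of norms, the Taylor polynomial of degree $k-1$ of $c^T\phi$ has squared $L^2(0,\eta)$ norm comparable to
$$
\sum_{l\le k}\eta^{2l-1}|c^TF_{m,l}|^2\gtrsim\eta^{2k-1}|c|^2 .
$$
The remainder has squared norm $O(\eta^{2k+1}|c|^2)$. Hence $\|\mathcal W(h_m+\eta)^{-1}\|\lesssim\eta^{1-2k}$ for small $\eta$, and by monotonicity for all $\eta\le T-h_m$.

By the Itô isometry, the control (5) with $r=h_m+\eta$ has energy
$$
\int_r^T\operatorname{tr}\big(\sigma(T-t)^Tg(t)^T\mathcal W(t)^{-1}g(t)\sigma(T-t)\big)\,dt\lesssim\eta^{2-2k}.
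$$
Its excess variance is $\operatorname{tr}(\Gamma(r)-\Gamma(h_m))\lesssim\eta$. It suffices to take $\eta$ equal to a small multiple of $\varepsilon$.

**Lower bound.** Let $c$ be as in the statement, with $|c|=1$. By (12), $c^T\mathcal W(h_m+\eta)c\lesssim\eta^{2k-1}$.

Let $V$ satisfy the constraint, and set $\zeta=X(T)-\int_{T-h_m}^Tg(T-t)\sigma\,dW_t$. This vector is $\mathcal F_{T-h_m}$-measurable, so $\operatorname{tr}\operatorname{Cov}\zeta\le\varepsilon$. With $t_0=T-h_m-\eta$, we have
$$
c^T\zeta-\mathbb E[c^T\zeta\mid\mathcal F_{t_0}]=\int_{t_0}^{T-h_m}c^Tg(T-t)\sigma\,dW_t+\int_{t_0}^Tc^T\Phi(T-t)\big(V(t)-\mathbb E[V(t)\mid\mathcal F_{t_0}]\big)dt .
$$
The left side has second moment at most $\varepsilon$. By continuity of $g$, there is $b>0$ such that the first integral has second moment at least $b\eta$ for small $\eta$. Take $\eta=4\varepsilon/b$. By the triangle inequality, the last integral has second moment at least $\varepsilon$. The Cauchy–Schwarz inequality then gives
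$$
\varepsilon\le c^T\mathcal W(h_m+\eta)c\;\,\mathbb E\!\int_0^T|V|^2dt\lesssim\varepsilon^{2k-1}\,\mathbb E\!\int_0^T|V|^2dt ,
$$
so $J(\varepsilon)\gtrsim\varepsilon^{2-2k}$. ∎
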